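# How Weak Is Too Weak? A Threshold for Entanglement Percolation under Arbitrary Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

A lattice of partially entangled pure states can deliver a Bell pair across any distance if its links are strong enough (Acín et al., 2007). Better protocols have repeatedly lowered the required strength, leaving open whether some protocol works with arbitrarily weak links. We treat a weak link as an accurate sensor and adapt the belief contraction argument that Song et al. (2025) gave for perturbed Block MDPs. We obtain three results. **(1)** On any network of maximum degree $\Delta\ge3$ whose links have concurrence at most $0.81/(\Delta-1)$, the entanglement produced by *every* protocol decays exponentially with distance. **(2)** On the $\Delta$-regular tree, the root can be entangled with a distant boundary at any concurrence above $1/(\Delta-1)$. For $\Delta=3$ our bounds meet, and the threshold is exactly $1/2$. **(3)** Below concurrence $1/(\mathrm e(\Delta-1))$, adaptive node-by-node measurements of the network can be simulated classically in polynomial time. It follows that quantum circuits under sufficiently accurate non-projective monitoring are simulable and purify in logarithmic depth, whatever their gates and geometry.

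## 1 Introduction

A basic task of a quantum network is to turn entanglement between neighbors into entanglement between distant parties, using local operations and classical communication (LOCC). In the model of Acín et al. (2007), each edge of a graph carries one copy of the state $\sqrt{1-\delta}\,|00\rangle+\sqrt\delta\,|11\rangle$, with $\delta\le1/2$. On a chain, the achievable entanglement decays exponentially with length unless the links are perfect. On a lattice, one can convert each link to a Bell pair with probability $2\delta$, and long-range entanglement appears once the successful links percolate.

That strategy is not optimal. Joint measurements at the nodes reduce the required link strength (Acín et al., 2007; Perseguers et al., 2008; Lapeyre et al., 2009), as do multipartite strategies (Perseguers et al., 2010) and deterministic series and parallel rules (Meng et al., 2021). Perseguers et al. (2013) survey the area. All of these results bound the threshold from above. The converse question is as old as the model: *is there a positive link strength below which no protocol creates long-range entanglement?* To our knowledge, this was not known for any lattice of dimension two or more.

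**Obstacles to a lower bound.** Three standard arguments fail here. First, a noisy link is often a mixture with a separable state, which reduces the problem to ordinary percolation (Aharonov, 2000). A pure entangled state has no such decomposition. Second, rank bounds do not decay, since postselection yields a Bell pair at any distance. Third, entropy bounds across cuts do not decay either. Indeed, many copies of the network yield Bell pairs at the minimum-cut rate (Horodecki et al., 2005).

**Weak links as accurate sensors.** Teleporting a qubit through a weak link announces its bit value, with error probability $\delta$ and no indication of when an error occurred. Song et al. (2025) study this kind of observation in partially observable reinforcement learning. They show that it makes a Bayesian filter forget its prior at rate $O(\sqrt\delta)$ per step, *however the hidden state evolves*. We need the same uniformity, with arbitrary protocols in place of arbitrary dynamics. To get it, we carry their argument from probabilities on a line to amplitudes on a graph.

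**Our contributions.**

1. We prove that entanglement percolation has a positive threshold on every graph of bounded degree (Theorem 4.1). The bound holds for all separable operations and for links of any dimension.
2. We give a protocol on trees that matches the bound exactly in degree three, and within a factor $0.81$ in every degree (Theorem 5.1). It lowers the threshold $1/\sqrt{\Delta-1}$ of Meng et al. (2021) to $1/(\Delta-1)$.
3. We turn the argument into a classical sampling algorithm (Theorem 6.1) and apply it to monitored circuits (Corollary 6.2).

## 2 Preliminaries

A *network* is a finite loopless multigraph $(V,E)$ in which each edge $e$ carries a state
$$\phi_e=\sum_i\sqrt{\lambda_e(i)}\,|ii\rangle,$$
with one register at each endpoint. Here $\lambda_e$ is a strictly positive distribution on a finite set. The *strength* of the link is
$$\eta_e:=\sum_{i\ne j}\sqrt{\lambda_e(i)\lambda_e(j)}.$$
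A *qubit link* has $\lambda_e=(1-\delta,\delta)$, and its strength $2\sqrt{\delta(1-\delta)}$ is its concurrence. The state of the network is $\Psi=\bigotimes_e\phi_e\in\mathcal H=\bigotimes_v\mathcal H_v$, where $\mathcal H_v$ collects the registers at $v$. Throughout, $\Delta\ge3$ is a degree bound, and all links have strength at most $\eta$.

**Protocols.** Two nodes $a$ and $b$, called Alice and Bob, are at graph distance $d$. The other nodes are *relays*. A *protocol* is a countable family of product operators $K_y=\bigotimes_vK_{y,v}$ with $\sum_yK_y^\dagger K_y=I$, such that $K_{y,v}:\mathcal H_v\to\mathbb C$ at each relay. Outcome $y$ leaves Alice and Bob with the vector $\psi_y=K_y\Psi$ and has probability $\|\psi_y\|^2$.

Every LOCC procedure has this form once we record all outcomes and measure all discarded systems. Local ancillas and any number of rounds are allowed. For continuous outcomes, replace sums by integrals.

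**Value.** The concurrence of a bipartite unit vector with reduced state $\omega$ is $C=\sqrt{2(1-\operatorname{tr}\omega^2)}\le\sqrt2$. The *value* of a protocol is
$$J:=\sum_y\|\psi_y\|^2\,C(\psi_y/\|\psi_y\|).$$
The probability of producing a Bell pair is at most $J$. If the outputs are qubits, their average fidelity with a Bell pair is at most $(1+J)/2$.

**Thresholds.** Let $G$ be an infinite connected graph of bounded degree, with a root $a$ and qubit links of strength $\eta$. Merge all nodes at distance at least $d$ from $a$ into Bob, and let $J_d(\eta)$ be the supremum of $J$ over protocols. Define
$$\eta_c(G):=\inf\{\eta:\ \limsup_{d\to\infty}J_d(\eta)>0\}.$$
Bob can simulate any procedure within his region. Hence $J_d$ also bounds what Alice can share with any single node at distance $d$.

**Appendices.** Appendix A discusses further related work and the sources of our techniques. Appendices B–D contain all proofs.

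## 3 Weak Links and Two-Copy Contraction

### 3.1 Prior Work: Belief Contraction in Perturbed Block MDPs

In a $\delta$-perturbed Block MDP, each observation identifies the hidden state, except that with probability $\delta$ it comes from an arbitrary emission kernel. Song et al. (2025) compare two beliefs $p,q$ through the potential
$$\sqrt{\mathsf{TV}(p,q)\,\|p/q\|_\infty}.$$
No transition kernel increases this potential, and each observation multiplies it by at most $\sqrt{8\delta}$ in expectation. The reason is that two different states cannot both emit the same observation cleanly. Cauchy–Schwarz then charges $O(\sqrt\delta)$ for the error that one of them must have made.

A qubit link implements such an observation. Define the *$\delta$-noisy sensor* by the measurement operators
$$N_y=\sqrt{1-\delta}\,|y\rangle\langle y|+\sqrt\delta\,|1-y\rangle\langle1-y|,\qquad y\in\{0,1\}.$$

**Lemma 3.1 (See Appendix B).** *Teleportation through a qubit link, followed by the usual Pauli correction, applies the $\delta$-noisy sensor to the teleported qubit.*

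Amplitudes interfere, so we cannot apply the contraction theorem itself. We instead build a potential with the same two properties.

### 3.2 A Potential for Two Copies of a Network

Take two copies of the network, and let $F_v$ exchange the two copies of node $v$. For a protocol, set $T_y:=(I-F_a)(K_y\otimes K_y)$. Since $\langle\psi\otimes\psi|F_a|\psi\otimes\psi\rangle=\operatorname{tr}\omega^2$, we have
$$J=\sum_y\|T_y(\Psi\otimes\Psi)\|.\tag{1}$$
Our potential is the trace norm *between the copies*:
$$\|\Phi\|_*:=\min\Big\{\sum_i\|\alpha_i\|\,\|\alpha_i'\|:\ \Phi=\sum_i\alpha_i\otimes\alpha_i'\Big\},$$
where $\alpha_i$ belongs to the first copy and $\alpha_i'$ to the second. Multiplying decompositions shows that this norm is submultiplicative over links.

**Lemma 3.2 (Data processing; see Appendix B).** *For every protocol and every $\Phi\in\mathcal H\otimes\mathcal H$, we have $\sum_y\|T_y\Phi\|\le2\|\Phi\|_*$.*

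**Lemma 3.3 (Cost of a link; see Appendix B).** *Each link has two decompositions*
$$\phi_e\otimes\phi_e=\Phi_e^++\Phi_e^-=\Phi_e^=+\Phi_e^{\ne}$$
*with the following properties.*

1. *Exchanging the copies at either endpoint multiplies $\Phi_e^\pm$ by $\pm1$. Moreover, $\|\Phi_e^-\|_*\le\eta_e$ and $\|\Phi_e^+\|_*\le1+\eta_e/2$.*
2. *Exchanging the copies at either endpoint fixes $\Phi_e^=$, and exchanging them at both endpoints fixes $\Phi_e^{\ne}$. Moreover, $\|\Phi_e^{\ne}\|_*\le\eta_e$ and $\|\Phi_e^=\|_*\le1$.*

On a line, every observation contributes its contraction factor. On a graph we must locate the links that contribute. For $S\subseteq E$, put $\Phi_S:=\bigotimes_{e\in S}\Phi_e^-\otimes\bigotimes_{e\notin S}\Phi_e^+$, so that $\Psi\otimes\Psi=\sum_S\Phi_S$. Call $S$ *admissible* if Alice has odd degree in $S$ and every relay has even degree in $S$.

**Lemma 3.4 (Parity; see Appendix B).** *If $S$ is not admissible, then $T_y\Phi_S=0$ for every outcome $y$ of every protocol.*

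## 4 Weak Links Do Not Percolate

### 4.1 Decay from a Single Node

An admissible set contains a path from Alice to Bob, and each link of that path costs a factor $\eta$. Summing over paths gives the main result.

**Theorem 4.1 (See Appendix C.1).** *Suppose that Alice and all relays have degree at most $\Delta$. Set $\beta:=1+\eta/2$ and*
$$\rho:=\eta\Big(\beta^{\Delta-3}+\sum_{j=0}^{\Delta-3}\beta^j\Big).$$
*Then every protocol satisfies $J\le4\rho^d$. We have $\rho<1$ whenever $\eta\le0.81/(\Delta-1)$, and $\rho=2\eta$ when $\Delta=3$.*

The terms $T_y\Phi_S$ are vectors, so a union bound over overlapping events is not available. The proof assigns one trail to each admissible set, and the factors $\beta$ pay for making that assignment unique.

**Comparison with known protocols.** The table places our lower bounds on $\eta_c$ beside the strength at which link-by-link conversion succeeds.

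| Lattice | $\Delta$ | Every protocol fails for $\eta$ below | Conversion succeeds for $\eta$ above |
|---|---|---|---|
| Honeycomb | 3 | 0.500 | 0.938 |
| Square | 4 | 0.302 | 0.867 |
| Triangular | 6 | 0.171 | 0.758 |

### 4.2 Decay between Regions

Alice and Bob might each control a large region, such as opposite sides of a box. A slightly stronger assumption on the links handles this case. Set
$$\kappa:=\mathrm e\,(\Delta-1)\,\eta.$$

**Proposition 4.2 (See Appendix C.2).** *Suppose that all relays have degree at most $\Delta$ and that $\kappa<1$. Then every protocol satisfies $J\le32\deg(a)\,\kappa^d$.*

## 5 The Bound Is Attained on the Cubic Tree

The threshold in Theorem 4.1 is of order $1/\Delta$, whereas link-by-link conversion needs $\eta$ of order $1/\sqrt\Delta$. We show that the first scale is the right one. Let $\mathbb T_\Delta$ be the infinite $\Delta$-regular tree.

**Theorem 5.1 (See Appendix C.3).** *Suppose that $\mathbb T_\Delta$ has qubit links of strength $\eta>1/(\Delta-1)$. There is $c>0$ such that, for every $d$, an LOCC protocol creates a Bell pair between the root and the region at distance at least $d$ with probability at least $c$. Consequently,*
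$$\eta_c(\mathbb T_3)=\frac12,\qquad\frac{0.81}{\Delta-1}\le\eta_c(\mathbb T_\Delta)\le\frac1{\Delta-1}.$$

Entanglement swapping along $\ell$ links yields a Bell pair with probability $\eta^\ell$, up to a polynomial factor. The protocol works inward from Bob, $\ell$ levels at a time. Each node waits to learn which of its descendants succeeded, and only then chooses a path.

**Comparison with concurrence percolation.** For the same root-to-boundary problem, the deterministic rules of Meng et al. (2021) have threshold $1/\sqrt{\Delta-1}$. They are therefore suboptimal in every degree, by a factor that grows without bound.

## 6 Beyond Entanglement: Simulating Weak Networks

Networks of Bell pairs support universal quantum computation by local measurements. We now show that sufficiently weak networks give no such advantage.

In a *sequential measurement*, a classical controller repeatedly names an unmeasured node and a measurement of all its qubits, as a function of earlier outcomes. It continues until every node is measured. We take each measurement to be a finite rank-one POVM, since any finite POVM can be refined to one.

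**Theorem 6.1 (See Appendix D).** *Fix $\Delta$ and $\eta>0$ with $\kappa<1$. Consider any network with $n$ nodes, maximum degree at most $\Delta$, and qubit links. For any sequential measurement and any $\varepsilon\in(0,1)$, a classical algorithm samples the outcomes within total variation distance $\varepsilon$. It runs the controller once, evaluates each measurement on one vector, and uses*
$$O\big(n\,(n/\varepsilon)^{c\Delta/\log(1/\kappa)}\big)$$
*further arithmetic operations, where $c$ is a universal constant.*

The algorithm estimates the conditional state of each node by solving a least-squares problem in its neighborhood. In the analysis, the solution plays the role of the second copy. It can differ from the true state only through large clusters of disagreement, which have exponentially small weight on average.

**Monitored circuits.** A *$\delta$-monitored circuit* has $n$ qubits and $L$ layers of one- and two-qubit gates. Its layout is fixed but need not be geometrically local. Every qubit passes through the $\delta$-noisy sensor before the first layer and after each layer. The gates may be computed in polynomial time from earlier readings.

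**Corollary 6.2 (See Appendix D.4).** *Fix $\delta\in(0,1/2)$ with $\kappa:=6\mathrm e\sqrt{\delta(1-\delta)}<1$; any $\delta\le0.0037$ suffices. Every $\delta$-monitored circuit has the following properties.*

1. *For a pure product input and final single-qubit measurements, the readings and outputs can be jointly sampled within total variation distance $\varepsilon$ using $\mathrm{poly}(n,L,1/\varepsilon)$ arithmetic operations.*
2. *For any input state, the final state $\omega$ conditioned on the readings satisfies $\mathbb E\sqrt{2(1-\operatorname{tr}\omega^2)}\le32\,n\,\kappa^L$.*

**Comparison with projective monitoring.** Frequent projective measurements cut a circuit into small pieces, and similar conclusions then follow from percolation (Aharonov and Ben-Or, 1996; Skinner et al., 2019). The operators $N_y$ are invertible, so here no wire is ever cut.

## 7 Limitations and future work

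We do not determine the exact threshold of any Euclidean lattice of dimension two or more, or of $\mathbb T_\Delta$ for $\Delta\ge4$. The tree protocol relies on Bob's large boundary, and we do not know whether strength of order $1/\Delta$ can ever connect two distant single nodes. The simulation exponent grows as $\kappa$ approaches one, so the algorithm is mainly of theoretical interest. Finally, Corollary 6.2 establishes a purifying phase for accurate sensors, but does not locate the transition.

## A Additional Related Work

**Chains and filters.** Exponential decay on a chain of qubit links follows from the multiplicativity of determinants (Verstraete et al., 2004; Gour and Sanders, 2004; Acín et al., 2007). Our antisymmetric vector $\Phi_e^-$ carries this determinant, and Lemma 3.4 extends its use to graphs with branching and cycles. The contraction argument of Song et al. (2025) builds on Golowich et al. (2023).

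**Two-copy methods.** Expressing concurrence through two copies is standard (Mintert et al., 2005). Admissible sets are the configurations in the high-temperature expansion of an Ising correlation. Our extraction of a trail follows the walk bound of Fisher (1967) and the backbone exploration of Aizenman (1982). Ising models also arise from averaging over random tensors or gates (Hayden et al., 2016; Bao et al., 2020). Our measurements are arbitrary, and Lemma 3.2 takes the place of that average.

**Trees and codes.** The success probability of Bell-basis swapping along a chain is known (Perseguers et al., 2008). The recursion in Theorem 5.1 is modeled on the stability argument for iterative decoding of Richardson et al. (2001). The quantity $2(\Delta-1)\sqrt{\delta(1-\delta)}$ also appears in the decoding bounds of Dumer et al. (2015).

**Classical simulation.** Our ideal sampler is a version of the method of Bravyi et al. (2022). Our estimator combines disagreement percolation (van den Berg, 1993) with the idea of Moitra (2019) of replacing an unknown coupling by a small optimization problem. We use least squares because the weights are complex.

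Atallah et al. (2024) simulate weakly entangled cluster-type states under a restricted set of measurements. Napp et al. (2022) study random shallow circuits in two dimensions. Numerical and replica evidence for a transition under non-projective monitoring appears in Szyniszewski et al. (2019) and Bao et al. (2020).

## B Technical Lemmas

**Proof of Lemma 3.1.** Write $\lambda=(1-\delta,\delta)$. The sender measures the input qubit and her half of the link in the Bell basis
$$2^{-1/2}\sum_s(-1)^{cs}|s,s\oplus y\rangle,\qquad y,c\in\{0,1\}.$$
Outcome $(y,c)$ maps the input $|s\rangle$ to $2^{-1/2}(-1)^{cs}\sqrt{\lambda(s\oplus y)}\,|s\oplus y\rangle$ at the receiver. This map is $2^{-1/2}X^yZ^cN_y$. After correction it is $2^{-1/2}N_y$, so $c$ is an independent uniform bit. ∎

**Proof of Lemma 3.2.** Let $\Phi=\sum_i\alpha_i\otimes\alpha_i'$. Since $\|I-F_a\|\le2$, Cauchy–Schwarz and $\sum_yK_y^\dagger K_y=I$ give
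$$\sum_y\|T_y\Phi\|\le2\sum_i\sum_y\|K_y\alpha_i\|\,\|K_y\alpha_i'\|\le2\sum_i\|\alpha_i\|\,\|\alpha_i'\|.$$
Minimize over decompositions. ∎

**Proof of Lemma 3.3.** Drop the subscript $e$ and write $s_i=\sqrt{\lambda(i)}$. With $\otimes$ separating the copies, define
$$\Phi^==\sum_is_i^2\,|ii\rangle\otimes|ii\rangle,\qquad
\Phi^{\ne}=\sum_{i\ne j}s_is_j\,|ii\rangle\otimes|jj\rangle,\qquad
\Phi^\times=\sum_{i\ne j}s_is_j\,|ji\rangle\otimes|ij\rangle.$$
These expressions show that $\|\Phi^=\|_*\le1$ and that $\|\Phi^{\ne}\|_*,\|\Phi^\times\|_*\le\eta_e$. Also, $\phi\otimes\phi=\Phi^=+\Phi^{\ne}$. Exchanging the copies at either endpoint fixes $\Phi^=$ and interchanges $\Phi^{\ne}$ with $\Phi^\times$. This proves part 2.

For part 1, take
$$\Phi^-=\tfrac12(\Phi^{\ne}-\Phi^\times),\qquad
\Phi^+=\Phi^=+\tfrac12(\Phi^{\ne}+\Phi^\times)=\tfrac12(\phi\otimes\phi+\Phi^=+\Phi^\times).$$
The symmetries are immediate. The bounds follow from the triangle inequality and $\|\phi\otimes\phi\|_*=1$. ∎

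**Proof of Lemma 3.4.** Since $K_y$ is a product operator,
$$(K_y\otimes K_y)F_v=F_v(K_y\otimes K_y).$$
At a relay the output space is one-dimensional, so the exchange on the right is the identity. Therefore
$$T_yF_v=T_y\quad\text{for every relay }v,\qquad T_yF_a=-T_y.\tag{2}$$
Lemma 3.3 gives $F_v\Phi_S=(-1)^{\deg_S(v)}\Phi_S$. If $S$ violates the parity condition at some node, then (2) yields $T_y\Phi_S=-T_y\Phi_S$. ∎

We also need a standard cluster count.

**Lemma B.1.** *Let $v$ be a node in a multigraph of maximum degree at most $\Delta$, and suppose $\kappa\le1$. For $k\ge1$, we have $\sum_D\eta^{|D|}\le8\kappa^k$, where $D$ ranges over connected edge sets that touch $v$ and have at least $k$ edges.*

**Proof.** Keep each edge independently with probability $p=1/(\Delta-1)$. A connected set $D$ of $m$ edges touches at most $m+1$ nodes, so at most $\Delta(m+1)-2m$ other edges touch those nodes. The probability $P(D)$ that $D$ is the cluster of $v$ therefore satisfies
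$$P(D)\ge p^m(1-p)^{(\Delta-2)m+\Delta}\ge\tfrac18\,(\mathrm e(\Delta-1))^{-m}.$$
Here we used $(1-p)^{\Delta-2}\ge1/\mathrm e$ and $(1-p)^\Delta\ge1/8$. Thus $\eta^m\le8\kappa^kP(D)$ for $m\ge k$, and the probabilities $P(D)$ sum to at most one. ∎

## C Omitted Proofs for Entanglement Percolation

### C.1 Proof of Theorem 4.1

We may assume $\rho<1$, since $J\le\sqrt2$. As $\rho\ge2\eta$, this implies $\beta<5/4$.

**Step 1: explore a trail.** Fix an order on $E$. Given an admissible set $S$, start at Alice with all edges uninspected. In each step, inspect the uninspected edges at the current node in order, stop at the first one that belongs to $S$, and cross it. Perform $d$ steps. None of them starts at Bob, who is at distance $d$.

At the start of each step, the following holds:

$(\ast)$ An odd number of the uninspected edges at the current node belong to $S$.

Indeed, the inspected edges in $S$ are exactly those already crossed. If the current node is a relay, an odd number of crossed edges meet it, and its degree in $S$ is even. If it is Alice, an even number meet it, and her degree in $S$ is odd. In particular, the exploration never gets stuck.

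Let $j_t$ be the number of edges rejected in step $t$. The sequence $r=(j_1,\dots,j_d)$ determines the whole exploration, and we call it the *run* of $S$. We have $j_1\le\Delta-1$. For $t\ge2$ we have $j_t\le\Delta-2$, since the arrival edge has been inspected.

**Step 2: describe each run by conditions on single edges.** For a run $r$ of some admissible set, let $I_r$ be its $d$ crossed edges. Let $O_r$ be its rejected edges, omitting the first rejected edge of each step $t\ge2$ with $j_t=\Delta-2$. We claim that an admissible set $S$ has run $r$ if and only if
$$I_r\subseteq S,\qquad O_r\cap S=\emptyset.\tag{3}$$

Necessity is clear. For sufficiency, suppose that $S$ satisfies (3) and follows $r$ before step $t$. If nothing was omitted in step $t$, then (3) forces $S$ to follow $r$ in that step.

Otherwise the current node has exactly $\Delta-1$ uninspected edges. By (3), the last is in $S$, and those strictly between the first and last are not. By $(\ast)$, the first is not in $S$ either. So $S$ again follows $r$, and the claim holds by induction.

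**Step 3: sum over runs.** Let $\Theta_r$ be the sum of $\Phi_S$ over *all* $S\subseteq E$ satisfying (3). Each admissible set occurs in exactly one $\Theta_r$, and $T_y$ annihilates the other terms by Lemma 3.4. Hence
$$T_y(\Psi\otimes\Psi)=\sum_rT_y\Theta_r.$$
The vector $\Theta_r$ is a product over links, with $\Phi_e^-$ on $I_r$, $\Phi_e^+$ on $O_r$, and $\phi_e\otimes\phi_e$ elsewhere. Thus $\|\Theta_r\|_*\le\eta^d\beta^{|O_r|}$. By (1) and Lemma 3.2,
$$J\le2\sum_r\eta^d\beta^{|O_r|}
\le2\Big(\eta\sum_{j=0}^{\Delta-1}\beta^j\Big)\Big(\eta\sum_{j=0}^{\Delta-2}\beta^{\min(j,\Delta-3)}\Big)^{d-1}.$$
The second bracket equals $\rho$. The first equals $\rho+\eta\beta^{\Delta-3}(\beta^2+\beta-1)$. This is at most $2\rho$, because $\beta^2+\beta-1<2$ and $2\eta\beta^{\Delta-3}\le\rho$. Therefore $J\le4\rho^d$.

Finally, for every $\eta$,
$$\rho\le\eta\sum_{j=0}^{\Delta-2}\beta^j=2(\beta^{\Delta-1}-1)\le2\big(\mathrm e^{(\Delta-1)\eta/2}-1\big).$$
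This is less than one when $(\Delta-1)\eta<2\ln(3/2)=0.8109\ldots$ ∎

### C.2 Proof of Proposition 4.2

For bookkeeping, split Alice and Bob into leaves, one for each incident edge. The resulting graph has maximum degree at most $\Delta$. Call a connected edge set *crossing* if it touches both a leaf of Alice and a leaf of Bob. Such a set has at least $d$ edges, so Lemma B.1 gives
$$\theta:=\sum_{D\text{ crossing}}\eta^{|D|}\le8\deg(a)\kappa^d.$$

Expand $\Psi\otimes\Psi=\sum_S\Xi_S$, where $\Xi_S$ has $\Phi_e^{\ne}$ on $S$ and $\Phi_e^=$ elsewhere. Suppose that $S$ has no crossing component. Let $U$ consist of Alice's leaves and all nodes connected to them in $S$. No edge of $S$ leaves $U$, so by Lemma 3.3, exchanging the copies throughout $U$ fixes $\Xi_S$. This exchange is $F_a$ times a product of relay exchanges. By (2), $T_y\Xi_S=0$.

For a family $\mathcal D$ of crossing sets, let $\Theta_{\mathcal D}$ be the sum of $\Xi_S$ over those $S$ that have every member of $\mathcal D$ as a component. Inclusion–exclusion gives
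$$T_y(\Psi\otimes\Psi)=\sum_{\mathcal D\ne\emptyset}(-1)^{|\mathcal D|+1}\,T_y\Theta_{\mathcal D}.$$
If two members of $\mathcal D$ share a node, then $\Theta_{\mathcal D}=0$. Otherwise $\Theta_{\mathcal D}$ is a product over links. It has $\Phi_e^{\ne}$ on the members of $\mathcal D$, $\Phi_e^=$ on the other edges touching them, and $\phi_e\otimes\phi_e$ elsewhere. Hence $\|\Theta_{\mathcal D}\|_*\le\prod_{D\in\mathcal D}\eta^{|D|}$, and Lemma 3.2 yields
$$J\le2\Big(\prod_{D\text{ crossing}}(1+\eta^{|D|})-1\Big)\le2(\mathrm e^\theta-1).$$
For $\theta\le1$ this is at most $4\theta$. For $\theta>1$ we have $J\le\sqrt2\le4\theta$. ∎

### C.3 Proof of Theorem 5.1

**Swapping along a path.** Consider a path with an even number $\ell$ of links. Its state is a superposition over strings $x\in\{0,1\}^\ell$, with amplitudes $\sqrt{\lambda(x)}$, where $\lambda(x)=\prod_i\lambda(x_i)$.

Measure each interior node in the Bell basis. This reveals all parities $x_i\oplus x_{i+1}$, and thus a complementary pair $\{x,\bar x\}$, with probability $\lambda(x)+\lambda(\bar x)$. The endpoints are left in a known state proportional to
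$$\sqrt{\lambda(x)}\,|x_1x_\ell\rangle\pm\sqrt{\lambda(\bar x)}\,|\bar x_1\bar x_\ell\rangle.$$
Declare success if $x$ has $\ell/2$ ones. The state is then a Bell pair up to local Paulis, and the success probability is
$$q=\binom{\ell}{\ell/2}\Big(\frac\eta2\Big)^\ell\ge\frac{\eta^\ell}{\ell+1}.$$

**Working inward.** Use only $\Delta-1$ of the root's branches, so that every node has $N=(\Delta-1)^\ell$ descendants $\ell$ levels below it. Since $(\Delta-1)\eta>1$, we can fix an even $\ell$ with $Nq\ge2$. We may round $d$ up to a multiple of $\ell$, because Bob can simulate the additional relays.

Call a node *ready* if it shares a Bell pair with Bob. Nodes at depth $d$ belong to Bob and are ready. Process the depths $d-\ell,d-2\ell,\dots,0$ in turn. A node with a ready descendant $\ell$ levels below selects one and runs the path procedure. On success, the descendant swaps its two Bell pairs, which makes the node ready.

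Different attempts use disjoint links, and the events that different nodes at one depth become ready are independent. The probability $p_j$ that a node at depth $d-j\ell$ becomes ready therefore satisfies
$$p_0=1,\qquad p_{j+1}=q\big(1-(1-p_j)^N\big).$$
If $p_j\ge1/N$, then $p_{j+1}\ge q(1-1/\mathrm e)\ge1/N$. So the root becomes ready with probability at least $c=1/N$. The lower bounds on $\eta_c$ follow from Theorem 4.1. ∎

## D Omitted Proofs for Classical Simulation

For $U\subseteq V$, let $E(U)$ be the set of edges touching $U$, and let $\partial U$ be those with exactly one endpoint in $U$. For an assignment $\sigma$ of bits to some edges, put $\lambda(\sigma)=\prod_e\lambda_e(\sigma_e)$. Write $\sigma^D$ for $\sigma$ with the bits in $D$ flipped.

### D.1 An Ideal Sampler

Draw $\xi\in\{0,1\}^E$ from $\lambda$ once, at the start. Suppose that the outcomes so far are $h$ and the controller names $v$. Let $R$ be the set of unmeasured nodes other than $v$, and let $z=\xi|_{E(R)}$.

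Apply to $\Psi$ the functionals specified by $h$ at the measured nodes, and the computational-basis functionals specified by $z$ at the nodes of $R$. This leaves a vector $\chi_{h,z}\in\mathcal H_v$. The ideal sampler draws the next outcome by measuring $\chi_{h,z}/\|\chi_{h,z}\|$.

**Lemma D.1.** *In each round, the ideal sampler encounters $(h,z)$ with probability $\|\chi_{h,z}\|^2$. Its final record has the correct law.*

**Proof.** The claim for round $t$ says that $(h,z)$ is distributed as in the following experiment: run $t-1$ rounds, then measure $R$ in the computational basis. This holds for $t=1$ by the choice of $\xi$.

Suppose that it holds for round $t$, and let $y$ be the outcome drawn there. Given $h$, the measurements at $v$ and on $R$ commute. So $(h,y,z)$ is distributed as if we ran $t$ rounds and then measured $R$.

The next node $v'\in R$ is determined by $(h,y)$. Omitting its computational-basis measurement does not change the law of the other outcomes, which form the restriction of $z$ to $E(R\setminus\{v'\})$. This proves the claim for round $t+1$. In the last round $R$ is empty, and $(h,y)$ is the complete record. ∎

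### D.2 Estimating the Conditional State

Fix an integer $k\ge1$ and a pair $(h,z)$ with current node $v$. For $u\ne v$, let $f_u:\{0,1\}^{E(u)}\to\mathbb C$ give the coefficients of the functional applied at $u$. Let $\mathcal U$ be the family of connected node sets that contain $v$ and have at most $k+1$ nodes. For $U\in\mathcal U$ and $\sigma\in\{0,1\}^{E(U)}$, define
$$\mu_U(\sigma):=\sum_{x\in\{0,1\}^E:\ x|_{E(U)}=\sigma}\sqrt{\lambda(x)}\prod_{u\ne v}f_u(x|_{E(u)}).$$
Thus $\mu_{\{v\}}=\chi_{h,z}$. Call a family $\nu=(\nu_U)_{U\in\mathcal U}$ *feasible* if it satisfies two linear conditions.

- **(F1)** For $U\subset U'$, the value $\nu_U(\sigma)$ is the sum of $\nu_{U'}$ over the extensions of $\sigma$.
- **(F2)** For each $U$ there is a function $g_U$ such that
$$\nu_U(\sigma)=g_U(\sigma|_{\partial U})\,\sqrt{\lambda(\sigma)}\prod_{u\in U\setminus\{v\}}f_u(\sigma|_{E(u)}).$$

The family $\mu$ is feasible, since the nodes outside $U$ see $\sigma$ only through $\partial U$.

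**The disagreement forest.** We build a forest whose vertices are pairs $(U,D)$ with $D\subseteq E(U)$. Its roots are all such pairs with $U=\{v\}$.

- If $D\cap\partial U=\emptyset$, the pair is a *closed leaf*.
- Otherwise, if $|U|=k+1$, it is an *open leaf*.
- Otherwise, let $u$ be the outer endpoint of the first edge in $D\cap\partial U$, in a fixed order. The children are all pairs $(U\cup\{u\},D')$ with $D'\cap E(U)=D$.

At an open leaf, $D$ is connected, touches $v$, and has at least $k$ edges. Moreover, $D$ determines $U$, by replaying the construction. Define the nonnegative quadratic form
$$Q(\nu):=\sum_{(U,D)\text{ open}}\ \sum_\sigma\sqrt{\frac{\lambda(\sigma^D)}{\lambda(\sigma)}}\ |\nu_U(\sigma)|^2.$$

**Lemma D.2.** *Any feasible families $\nu,\mu$ satisfy*
$$\sum_{\sigma,\sigma'}\big|\nu_{\{v\}}(\sigma)\mu_{\{v\}}(\sigma')-\nu_{\{v\}}(\sigma')\mu_{\{v\}}(\sigma)\big|\le2\sqrt{Q(\nu)Q(\mu)}.$$

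**Proof.** Put
$$W(U,D):=\sum_\sigma\big|\nu_U(\sigma)\mu_U(\sigma^D)-\nu_U(\sigma^D)\mu_U(\sigma)\big|.$$
The left side of the lemma is the sum of $W$ over the roots.

Suppose that $(U,D)$ has children, with node set $U'$. By (F1), the expression inside the absolute value is the sum of
$$\nu_{U'}(\tau)\mu_{U'}(\tau')-\nu_{U'}(\tau')\mu_{U'}(\tau)$$
over extensions $\tau$ of $\sigma$ and $\tau'$ of $\sigma^D$. Each such pair has $\tau'=\tau^{D'}$ for exactly one child $(U',D')$. So $W(U,D)$ is at most the sum of $W$ over its children.

At a closed leaf, $\sigma$ and $\sigma^D$ agree on $\partial U$, and (F2) gives $W=0$. At an open leaf,
$$W(U,D)\le2\sum_\sigma|\nu_U(\sigma)|\,|\mu_U(\sigma^D)|.$$
Multiply the first factor by $(\lambda(\sigma^D)/\lambda(\sigma))^{1/4}$ and divide the second by the same number. Cauchy–Schwarz over all open leaves and all $\sigma$ proves the claim. ∎

**The estimator.** For each $\sigma\in\{0,1\}^{E(v)}$, minimize $Q(\nu)$ over feasible $\nu$ with $\nu_{\{v\}}(\sigma)=1$. Keep the solution with the smallest value and return $\widehat\chi=\nu_{\{v\}}$. If none of these problems is feasible, return any unit vector.

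By counting spanning trees, $|\mathcal U|=\Delta^{O(k)}$. Each $\nu_U$ has at most $2^{\Delta(k+1)}$ entries. The estimator therefore solves linearly constrained least-squares problems of size $2^{O(\Delta k)}$, in $2^{O(\Delta k)}$ arithmetic operations.

**Lemma D.3.** *Suppose $\chi=\chi_{h,z}\ne0$. The trace distance $\epsilon_{h,z}$ between the normalized states $\widehat\chi$ and $\chi$ satisfies $\|\chi\|^2\epsilon_{h,z}\le2^{\Delta/2}Q(\mu)$.*

**Proof.** Some $\sigma$ has $|\chi(\sigma)|^2\ge2^{-\Delta}\|\chi\|^2$, and $\mu/\chi(\sigma)$ is a candidate in the corresponding problem. So the chosen solution has $Q(\nu)\le2^\Delta Q(\mu)/\|\chi\|^2$ and $\|\widehat\chi\|\ge1$. Lagrange's identity and Lemma D.2 give
$$\|\widehat\chi\|\,\|\chi\|\,\epsilon_{h,z}
=\Big(\sum_{\sigma<\sigma'}|\widehat\chi(\sigma)\chi(\sigma')-\widehat\chi(\sigma')\chi(\sigma)|^2\Big)^{1/2}
\le\sqrt{Q(\nu)Q(\mu)}\le\frac{2^{\Delta/2}Q(\mu)}{\|\chi\|}.\qquad∎$$

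### D.3 Proof of Theorem 6.1

Run the ideal sampler with $\widehat\chi$ in place of $\chi$. Couple the two samplers by using the same $\xi$, and couple each round optimally for as long as their histories agree. By Lemmas D.1 and D.3, their records differ with probability at most
$$\sum_{h,z}\|\chi_{h,z}\|^2\epsilon_{h,z}\le2^{\Delta/2}\sum_{h,z}Q(\mu^{h,z}).\tag{4}$$
The sums run over all rounds, and the superscript records the dependence of $\mu$ on $(h,z)$.

Fix a node $v$ and consider the pairs $(h,z)$ at which the controller names $v$. They are distinct outcomes of one experiment: run the controller until it names $v$, then measure the other remaining nodes in the computational basis. The associated operators $M_{h,z}:\mathcal H\to\mathcal H_v$ therefore satisfy $\sum M_{h,z}^\dagger M_{h,z}\preceq I$.

For $U\in\mathcal U$ and $\sigma\in\{0,1\}^{E(U)}$, let $\Psi_\sigma$ be the part of $\Psi$ in which the links of $E(U)$ take the values $\sigma$. Then
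$$\|\Psi_\sigma\|^2=\lambda(\sigma),\qquad M_{h,z}\Psi_\sigma=\mu_U^{h,z}(\sigma)\,\big|\sigma|_{E(v)}\big\rangle.$$
Summing over these pairs gives $\sum|\mu_U^{h,z}(\sigma)|^2\le\lambda(\sigma)$. The forest depends only on the graph, $v$ and $k$. Hence the same pairs satisfy
$$\sum Q(\mu^{h,z})\le\sum_{(U,D)\text{ open}}\sum_\sigma\sqrt{\lambda(\sigma)\lambda(\sigma^D)}
=\sum_{(U,D)\text{ open}}\prod_{e\in D}\eta_e\le8\kappa^k,$$
where the last step uses Lemma B.1.

Summing over $v$ bounds (4) by $2^{\Delta/2+3}n\kappa^k$. This is at most $\varepsilon$ for
$$k=\Big\lceil\frac{\log(2^{\Delta/2+3}n/\varepsilon)}{\log(1/\kappa)}\Big\rceil.$$
The $n$ calls to the estimator take $n\,2^{O(\Delta k)}$ operations, as claimed. ∎

### D.4 Proof of Corollary 6.2

Insert identity gates on idle qubits. Build a network with a node for each input, gate and output, and a qubit link for each wire. Its degree is at most $4$, so $\mathrm e(\Delta-1)\eta=6\mathrm e\sqrt{\delta(1-\delta)}=\kappa$.

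Process the nodes in circuit order. An input node teleports its state. A gate node corrects its incoming qubits, applies the gate, and teleports the results. An output node corrects its qubit. By Lemma 3.1, this reproduces the monitored circuit and its readings.

In part 1, the output nodes then measure their qubits. Each node performs a single measurement determined by earlier outcomes, so Theorem 6.1 applies.

In part 2, merge the input nodes into Alice, who prepares a purification of the input and keeps the reference system. Merge the output nodes into Bob. Their final state is pure given the outcomes, and Bob's reduced state is $\omega$. Thus $J=\mathbb E\sqrt{2(1-\operatorname{tr}\omega^2)}$. Alice has degree $n$ and is at distance $L+1$ from Bob, so Proposition 4.2 gives the bound. ∎
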